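# Strictly Concave Parametric Programming: A Degeneracy That No Small Perturbation Resolves in Polynomially Many Points of Change

Claude

*Autonomous unpublished manuscript*

Geoffrion described two ways of passing a degenerate point of change in a strictly concave parametric program. One may perturb the program until its points of change are simple, or one may search among the sets of degenerate constraints. We show that the first way can take superpolynomially many steps however the perturbation is chosen. For every large odd $k$ there is a least-distance problem with one point of change, at which $k$ independent linear constraints are degenerate. Every perturbation that is sufficiently small in the $C^2$ norm and preserves the regularity conditions either leaves a point at which all $k$ constraints are degenerate or creates at least $k^{c\sqrt{\log k/\log\log k}}$ points of change. As a consequence, there are positive definite complementarity problems on which Lemke's algorithm with lexicographic tie-breaking needs superpolynomially many pivots for every covering vector.

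## 1. Introduction

Geoffrion's Basic Parametric Procedure [9, 10] solves

$$(P\alpha)\qquad \text{Maximize } \alpha f_1(x)+(1-\alpha)f_2(x)\quad\text{subject to } g_i(x)\ge 0$$

for all $\alpha\in[0,1]$ by keeping track of a valid set of binding constraints. When $k$ constraints are degenerate at a point of change, there are $2^k$ candidates for the next valid set. Section 2 of [10] names two remedies. The first, which goes back to Markowitz [13] and Zahl [18], perturbs the program so that only one or two constraints are degenerate at a time. The second tries the candidates in a good order. Geoffrion pursued the second and left open whether the first is needed.

A perturbation splits one point of change into several, and the procedure must visit them all. We ask whether some perturbation, chosen with full knowledge of the problem and its solution, always keeps their number polynomial in $k$. The answer is no.

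*Theorem 1:* There is a constant $c>0$ with the following property. For every sufficiently large odd $k$ there are a number $\eta>0$ and a program $(P\alpha)$ in which $f_1,f_2$ are of the form $-\frac12|x-\text{const}|^2$ and the feasible region is a simplex in $\mathbb R^k$. The program has exactly one point of change, with $k$ degenerate constraints. Every perturbation of it of size at most $\eta$, in the sense of Section 1.1, either has a parameter value at which all these $k$ constraints are degenerate, or has at least

$$k^{\,c\sqrt{\log k/\log\log k}}$$

points of change.

The perturbation may alter both criteria and all constraints, and it need not be linear. By contrast, Theorem 4 of [10] shows that a well-chosen sequence of at most $k$ trials always reaches the next valid set.

Long parametric paths are well known. Murty [15] and Fathi [6] gave exponential examples for Lemke's algorithm [11] with the customary covering vector, and [8, 12] give exponential regularization paths. In these examples the path is prescribed. Results that quantify over paths are rarer. Morris [14] made all Lemke paths on a simple polytope long, but his problems are not of the positive definite kind that arises here. Black [2] made all shadow paths from a given vertex long.

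The closest work is that of Black and Xue [3]. They construct a polytope and a linear objective whose parametric path is exponential for every independent auxiliary objective. Their feasible region stays fixed. Ours may move, so a perturbation has a free parameter for every degenerate constraint and can shift or relax any structure built into the constraints. Most of our effort goes into punishing such moves. Our bound is superpolynomial, whereas theirs is exponential.

### 1.1 Informal Review

Conditions 1–4 of [10] require analytic data with concave constraints, a nonempty bounded feasible region, criteria with negative definite hessians, and independent gradients of the binding constraints at each optimum. A set of constraints is *valid* at $\alpha$ if it contains those with positive multiplier and is contained in those that bind. A constraint is *degenerate* if it binds and has multiplier zero.

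Fix a closed ball $\Omega$ containing the feasible region in its interior. A *perturbation of size $\eta$* is a program satisfying Conditions 1–4 whose functions differ on $\Omega$ from the original ones by at most $\eta$, together with their first and second derivatives.

We work with the complementarity problem

$$(M,q)\qquad w=q+Mz,\qquad w\ge0,\quad z\ge0,\quad w\cdot z=0 .$$

Here $M$ is positive definite, meaning $z\cdot Mz>0$ for $z\ne0$. The solution is then unique, and it is continuous, piecewise linear and positively homogeneous in $q$ [5]. Two solutions are *separated* if some index $j$ has $z_j>0$ in one and $w_j>0$ in the other. Separation is an open condition, and separated solutions have no valid set in common.

We call $M$ *bisymmetric* if $M^T=\Sigma M\Sigma$ for a diagonal matrix $\Sigma$ of signs, and we call $\Sigma_{jj}$ the *type* of $j$. A principal pivot exchanges $w_j$ and $z_j$ on a set of indices. It transforms $q$ by an invertible linear map and reverses the types of the exchanged indices. It preserves positive definiteness, bisymmetry and separation. In particular, pivoting on all indices of type $-$ makes a bisymmetric matrix symmetric.

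Section 2 reduces Theorem 1 to a statement about straight lines, Theorem 2. Section 3 analyzes the auxiliary problems from which our example is built, and Section 4 assembles them. Section 5 treats Lemke's algorithm and a class of degeneracies that can always be resolved cheaply. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. Reduction to Straight Lines

*Theorem 2:* For every sufficiently large odd $k$ there are a symmetric positive definite $k\times k$ matrix $M$, a vector $d$, and a number $N\ge k^{c\sqrt{\log k/\log\log k}}$ with these properties.

(a) The solutions for $d$ and $-d$ are separated at every index.

(b) If $p$ is not a multiple of $d$, the solutions of $(M,p+td)$ at some $N$ values of $t$ are pairwise separated.

We first extend (b) to curves.

*Lemma 1.1:* For $M,d,N$ as in Theorem 2 there is $\eta>0$ with the following property. Suppose that a curve $q:[-1,1]\to\mathbb R^k\setminus\{0\}$ satisfies

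$$|q(0)|\le\eta,\qquad |q(t)-q(t')-(t-t')d|\le\eta|t-t'|. \tag{1}$$

Then $N$ of the solutions of $(M,q(t))$ are pairwise separated.

*Proof:* Suppose that there are counterexamples $q_i$ with $\eta_i\to0$. Let $t_i$ minimize $|q_i|$, with minimum $\delta_i>0$. Then $\delta_i\to0$ and $t_i\to0$. Along a subsequence, $q_i(t_i+\delta_is)/\delta_i$ converges for every real $s$ to $p+sd$, where $|p+sd|\ge1$. Thus $p$ is not a multiple of $d$. The $N$ separated solutions on this line persist for large $i$, a contradiction. ∎

*Proof of Theorem 1:* Choose a square matrix $A$ with rows $a_j$ and $AA^T=M$, and put $x_0=A^{-1}d$. Let

$$f_1=-\tfrac12|x-x_0|^2,\qquad f_2=-\tfrac12|x+x_0|^2,\qquad g_j=a_j\cdot x\quad(j\le k).$$

Add a constraint $\sum_j a_j\cdot x\le C$ with $C$ so large that it never binds. With $t=2\alpha-1$ and multipliers $u$, the Kuhn–Tucker conditions give $x=tx_0+A^Tu$ and $g=td+Mu$. By homogeneity and Theorem 2(a), the only point of change is $t=0$, and there $g=u=0$.

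Consider a perturbation of small size $\eta$. Its feasible region is convex, meets $\Omega$ and misses the boundary of $\Omega$, so it lies in $\Omega$. Its optima converge uniformly to the unperturbed ones as $\eta\to0$. Hence the last constraint remains slack and the multipliers remain bounded.

Subtract the stationarity equations at two parameter values and apply the mean value theorem to the perturbing terms. This gives

$$\Delta x=x_0\Delta t+A^T\Delta u+O(\eta)(|\Delta x|+|\Delta u|+|\Delta t|),\qquad \Delta g=A\Delta x+O(\eta)|\Delta x| ,$$

and therefore $\Delta g=d\,\Delta t+M\Delta u+O(\eta)(|\Delta u|+|\Delta t|)$. Complementarity gives $\Delta g\cdot\Delta u\le0$, so $|\Delta u|=O(|\Delta t|)$.

The curve $q(t)=g-Mu$ thus satisfies (1) with $O(\eta)$ in place of $\eta$, and $(g,u)$ solves $(M,q(t))$. If $q(t)=0$ for some $t$, all $k$ constraints are degenerate there. Otherwise Lemma 1.1 yields at least $N-1$ points of change. ∎

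## 3. The Auxiliary Problems

Our example consists of several copies of one polytope. A perturbation can translate the copies, change their sizes, or distort them. Section 3.1 supplies the means of detecting changes of size, and Section 3.2 the means of detecting distortions. Sections 3.3 and 3.4 construct the polytope so that a translation, or a signal from either detector, leads through many of its vertices.

We write $\mathcal N_Z(\xi)$ for the normal cone of a convex set $Z$ at $\xi$, and $h_Z$ for its support function. A vector *exposes* a simple vertex of a polyhedron if it lies in the interior of the normal cone at that vertex.

### 3.1 A Problem in Five Variables

Put $\gamma=1/100$ and

$$F=\begin{pmatrix}1&-1&0&0&1\\1&\gamma&-1&0&0\\0&1&1&-1&0\\0&0&1&\gamma&-1\\1&0&0&1&2\end{pmatrix},\qquad d^\circ=\begin{pmatrix}6\\2\\3\\1\\30\end{pmatrix}.$$

The matrix $F$ is positive definite and bisymmetric, with types $(+,-,+,-,+)$. The vector $e^\circ=F^{-1}d^\circ\approx(8.2,\,7.6,\,6.3,\,10.9,\,5.4)$ is positive. This example is a relative of the cyclic three-dimensional ones of Stickney and Watson [17].

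*Lemma 2.1:* There is $\delta_0>0$ with the following property. Let $p$ not be a multiple of $d^\circ$, and let $(w,z)$ solve $(F,p+td^\circ)$. Then there are an index $i\le3$ and an interval of $t$ on which $w_i>0$ and $z\ne0$, and on which $z/|z|$ covers a great-circle arc of length $\delta_0$.

*Proof:* Let $t$ decrease from $+\infty$, where $z=0$. Let $z'$ be the rate of change of $z$ on the first linear piece with $z\ne0$, and let $S$ be its support. If $S$ contained all five indices, then $w=z=0$ at the start of this piece, and $p$ would be a multiple of $d^\circ$. So $z'$ differs from the final rate $e^\circ$, and a second piece follows with a rate $z''\neq z'$.

Let $S'\supset S$ be the set of indices for which $w_i$ vanishes on the second piece. The vector $z''$ is supported in $S'$, it satisfies $(Fz'')_i=d^\circ_i$ on $S'$, and $z''_i\ge0$ for $i\notin S$. It is not a multiple of $z'$, since $Fz'$ and $Fz''$ both equal $d^\circ$ on $S$. Thus the direction of $z$ turns on the second piece. We show that $S'\not\supset\{1,2,3\}$.

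Suppose otherwise, and write $z$ for $z'\ge0$. For $i\in S'$ the $i$th of the following inequalities holds, with equality if $z_i>0$:

$$\begin{aligned}&\text{(i) } z_1-z_2+z_5\le6, &&\text{(ii) } z_1+\gamma z_2-z_3\le2, &&\text{(iii) } z_2+z_3-z_4\le3,\\ &\text{(iv) } z_3+\gamma z_4-z_5\le1, &&\text{(v) } z_1+z_4+2z_5\le30.\end{aligned}$$

First, $z_5=0$. For suppose that $z_5>0$, so that (v) is an equality.

- If $z_4=0$, then (i) and (iii) give $z_1+z_5\le9$, contradicting (v). So $0<z_4\le30$, and equality in (iv) gives $z_3>0$.
- If $z_2=0$, then $z_1+z_5\le6$ and $z_4=z_3-3\le z_5-2\le4$, again contradicting (v). So $0<z_2\le33$, and equality in (ii) gives $z_1>0$.

Then $S$ contains all five indices, which was excluded.

Next, $z_1=z_2=0$. If $z_4=0$, then $z_2,z_3\le3$. If $z_4>0$, then $z_3+\gamma z_4=1$, and (iii) gives $\gamma z_2\le1+3\gamma$. In both cases $z_3\le3$ and $\gamma z_2<2$. Now $z_1>0$ would give $z_1\ge6$ by (i), and then $z_3\ge4$ by (ii). So $z_1=0$. Then (ii) is strict, and $z_2=0$.

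It follows that $z''_1,z''_2\ge0$. Solving for $z''$ gives, however,

- $z''_2=-1/(2+\gamma)$ for $S'=\{1,2,3\}$;
- $z''_2=-(3+\gamma)/(1+3\gamma+\gamma^2)$ for $S'=\{1,2,3,4\}$;
- $z''_1=5-23(1+\gamma)/(3+\gamma)<0$ for $S'=\{1,2,3,5\}$.

So $S'$ contains all five indices. Now (iv) gives $z_3\le1$, so (iii) is strict and $z_3=0$. By (v), inequality (iv) is strict as well, so $z_4=0$. Thus $z'=0$, a contradiction.

Each $p$ therefore has a compact interval on which some $w_i>0$ with $i\le3$, on which $z\ne0$, and at whose ends $z$ has different directions. This condition is open in $p$. We may take $p$ to be a unit vector orthogonal to $d^\circ$, so compactness gives a uniform lower bound on the angle. Since a line has at most 32 linear pieces, one of them supplies the required arc. ∎

### 3.2 A Change of Ratio

Let $X,Y\subset\mathbb R^D$ be polytopes with $0$ in their interiors. For $\epsilon>0$ put

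$$\Lambda=\begin{pmatrix}\epsilon^2I&I\\-I&\epsilon I\end{pmatrix}.$$

For $\pi\in\mathbb R^{2D}$ and $t\ge0$, let $\xi=(x,y)\in X\times Y$ be the unique solution of

$$n=(n_x,n_y):=t\pi-\Lambda\xi\in\mathcal N_{X\times Y}(\xi). \tag{2}$$

*Lemma 2.2:* For every sufficiently large $\Gamma$ there is $\epsilon>0$ with the following property. For every $\pi\ne0$, one of the ratios $h_X(n_x)/h_Y(n_y)$ and $h_Y(n_y)/h_X(n_x)$ takes all values in $[\Gamma,2\Gamma]$.

*Proof:* Rescale $t$ so that $\xi_0=(x_0,y_0)=\Lambda^{-1}\pi$ lies on the boundary of $X\times Y$. Then $n=\Lambda(t\xi_0-\xi)$, which vanishes for $t\le1$ and is nonzero afterwards. The functions $h_X$ and $h_Y$ are comparable to the norm.

At $t=2$ we have $|n|\le C$. If $x_0\in\partial X$, then also $|n_y|\ge|2x_0-x|-C\epsilon\ge c$ for small $\epsilon$. So for $\Gamma$ large, independently of $\epsilon$ and $\pi$, the first ratio is at most $\Gamma$ at $t=2$. Likewise the second ratio is at most $\Gamma$ at $t=2$ if $y_0\in\partial Y$.

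Just above $t=1$ we have $n=(t-1)(P,Q)$ for constant $P,Q$. If $h_X(P)\ge2\Gamma h_Y(Q)$, then $P\neq 0$, so $x_0\in\partial X$, and the lemma follows by continuity. The same holds if $h_Y(Q)\ge2\Gamma h_X(P)$. It remains to show that, for small $\epsilon$, one of these inequalities must hold.

Suppose that both fail along a sequence $\epsilon\to0$, with $\pi$ allowed to vary. Then $|P|$ and $|Q|$ are comparable. Just above $t=1$, the points $x$ and $y$ move in the relative interiors of fixed faces, with normal cones $C_X\ni P$ and $C_Y\ni Q$. We may assume that these faces do not depend on $\epsilon$. From $(P,Q)=\Lambda(\xi_0-\xi')$ we obtain

$$\epsilon f\cdot P-f\cdot Q=(1+\epsilon^3)h_X(f)\quad(f\in C_X),\qquad g\cdot P+\epsilon^2g\cdot Q=(1+\epsilon^3)h_Y(g)\quad(g\in C_Y).$$

Put $f=P$ and $g=Q$ and add. Then $\epsilon|P|^2+\epsilon^2|Q|^2$ is comparable to $|P|$, so $\epsilon|P|$ is comparable to 1. Pass to a subsequence on which $\epsilon Q\to Q^*\in C_Y\setminus\{0\}$.

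The first identity, multiplied by $\epsilon$, shows that $Q^*$ is orthogonal to $C_X$, and hence to $P$. The second, with $g=Q^*$, then gives $h_Y(Q^*)=0$. This is impossible. ∎

### 3.3 Two Coupled Balls

Let $r$ be a large even integer and let $\mathbb B$ be the unit ball of $\mathbb R^r$. Fix orthogonal vectors $a,b$ of length $1/50$, and put

$$W=\begin{pmatrix}I&2I\\-2I&I\end{pmatrix}.$$

For a convex body $K\supset\mathbb B$ and a *push* $\pi=(u,v)$, let $\xi=(x,y)\in K\times K$ solve

$$n=(n_x,n_y):=t\pi+W\big((a,b)-\xi\big)\in\mathcal N_{K\times K}(\xi),\qquad t\ge0. \tag{3}$$

Since the symmetric part of $W$ is the identity, the solution is unique and is 1-Lipschitz in $t\pi$. The points $x$ and $y$ are the projections on $K$ of

$$g_x=x+n_x=tu+a'-2y,\qquad g_y=y+n_y=tv+b'+2x,$$

where $a'=a+2b$ and $b'=b-2a$ have length less than $0.05$.

If $y$ is interior to $K$, then $n_x=5(\bar g_x-x)$, where $\bar g_x=a+t(u-2v)/5$. If $x$ is interior, then $n_y=5(\bar g_y-y)$, where $\bar g_y=b+t(v+2u)/5$.

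*Lemma 2.3:* Let $K=\mathbb B$. There is a constant $C_0$, independent of $r$, such that the following holds for $T\ge C_0$ and $\delta=T^{-C_0}$. Every unit push has an interval in $[0,1/\delta]$ on which one of the following holds, possibly with $x$ and $y$ exchanged.

(i) $|g_x|\ge T$, and the values of $g_x$ at the two ends make an angle of at least $\delta$.

(ii) $|y|\le1-\delta$ and $|\bar g_x|\ge1+\delta$, and the values of $\bar g_x$ at the two ends make an angle of at least $\delta$.

*Proof:* Fix $T$ and $\pi$. We first show that some $\delta>0$ works, with strict inequalities. Suppose not.

If $u\ne0$, then $|g_x|\to\infty$, so the failure of (i) makes $x$ eventually constant. The same holds for $y$ if $v\ne0$. If $v=0$, then $g_y=b'+2x$ is eventually constant and lies outside $\mathbb B$, and similarly if $u=0$. So $(x,y)$ is eventually a constant pair $(x^*,y^*)$ of unit vectors.

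The identities $tu+a'-2y^*=(1+\lambda)x^*$ and $tv+b'+2x^*=(1+\mu)y^*$ then hold for all $t$, with

$$\lambda=t|u|+a'\cdot x^*-1-2x^*\cdot y^*,\qquad \mu=t|v|+b'\cdot y^*-1+2x^*\cdot y^* .$$

In particular $u$ and $a'-2y^*$ are multiples of $x^*$, and $v$ is a multiple of $y^*$. Hence $|x^*\cdot y^*|>0.99$.

Let $x^*\cdot y^*>0.99$. Then $\mu>0$ for all $t\ge0$, while $\lambda(0)<0$. So $u\ne0$, and $\lambda$ vanishes at some $t_0>0$, where $(x^*,y^*)$ solves (3). Just below $t_0$ we have $n_y\ne0$.

We claim that $x$ is interior there. Otherwise $n=(\lambda'x,\mu'y)$ with $\lambda',\mu'\ge0$. Subtract the equations for $(x^*,y^*)$ and take the inner product with $\xi-\xi^*$. This gives

$$|\xi-\xi^*|^2+\tfrac12(\lambda+\lambda')|x-x^*|^2+\tfrac12(\mu+\mu')|y-y^*|^2=0 .$$

As $\lambda$ is near 0, we get $\xi=\xi^*$ and $\lambda'=\lambda<0$, which is false.

Since (ii) fails, $\bar g_y$ has the constant direction $y^*$ just below $t_0$. So $b$ and $v+2u$ are multiples of $y^*$. Then so are $u$, $x^*$ and $a'$, contrary to the independence of $a$ and $b$.

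If $x^*\cdot y^*<-0.99$, the same argument with $x$ and $y$ exchanged makes $a$ and $a'$ multiples of $x^*$. This is again a contradiction.

The solution lies in the span of $a,b,u,v$, so we may take $r=4$. By compactness, each $T$ has a $\delta\in(0,1)$ that serves all unit pushes. The supremum of such $\delta$ is a positive semialgebraic function of $T$. Such a function eventually exceeds a fixed power of $1/T$ [4, Section 2.6]. ∎

### 3.4 The Polytope

We now cover the ball with small caps, each having many vertices. The cap is a deformed product in the sense of Amenta and Ziegler [1]. Placing many copies of a long-path example so that no path can avoid them is in the spirit of [3]. We may assume that the constant $\delta_0$ of Lemma 2.1 is at most $0.3$.

*Lemma 2.4:* For every large even $r$ there are a polytope $K=\{x\in\mathbb R^r:b_j\cdot x\le1,\ j\le m\}$ containing $\mathbb B$ and a number $N$, with

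$$\textstyle\sum_jb_j=0,\qquad m\le e^{Cr^2\log r},\qquad N\ge e^{cr^3\log r},$$

and with the following properties.

(a) Every great-circle arc of length $\delta_0$ contains vectors exposing $N$ distinct simple vertices of $K$.

(b) For every push $\pi\ne0$ in (3), one of the curves $n_x(t)$ and $n_y(t)$ exposes $N$ distinct simple vertices of $K$.

*Proof:* We proceed in four steps.

*Step 1: one cap.* Write the coordinates of $\mathbb R^r$ as $(\lambda_\ell,\theta_\ell)$, $1\le\ell\le r/2$, and put $J=r^{r^2}$. For $|j|\le J$, let $v_{\ell j}$ have coordinates $\lambda_\ell=1$, $\theta_\ell=j/J$ and, if $\ell<r/2$, $\theta_{\ell+1}=-(-1)^j/2$. Its other coordinates are zero. Let

$$Q_\kappa=\{x:v_{\ell j}\cdot x\le\kappa^\ell j^2\text{ for all }\ell,j\}.$$

For small $\kappa>0$, every choice of consecutive indices $j_\ell,j_\ell+1$ at each level defines a simple vertex of $Q_\kappa$. To see this, solve for $x$ from the last level to the first. The coordinates at level $\ell+1$ are $O(\kappa^{\ell+1})$. So the constraints at level $\ell$ require an affine function of $j$ to lie below a sequence $\kappa^\ell j^2+O(\kappa^{\ell+1})$, which is strictly convex. The chord through two consecutive terms lies strictly below the others. These vertices tend to 0 with $\kappa$.

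Consider the box $|\lambda_\ell-1|\le0.1$, $|\theta_\ell|\le0.1$. Let $\omega$ be the piecewise linear function with $\omega(j)=(-1)^j$. On the box define

$$\phi_1=\theta_1/\lambda_1,\qquad \phi_{\ell+1}=\big(\theta_{\ell+1}+\tfrac12\lambda_\ell\,\omega(J\phi_\ell)\big)/\lambda_{\ell+1}.$$

Then $|\phi_\ell|<1$. Suppose that $j_\ell<J\phi_\ell<j_\ell+1$ for all $\ell$. Then the point is a positive combination of the vectors $v_{\ell,j_\ell}$ and $v_{\ell,j_\ell+1}$, whose two weights at level $\ell$ have sum $\lambda_\ell$ and mean index $J\phi_\ell$. So the point exposes the corresponding vertex.

We have $\phi_{\ell+1}>0.3$ when $J\phi_\ell$ is even, and $\phi_{\ell+1}<-0.3$ when it is odd. So whenever $J\phi_\ell$ crosses an interval between consecutive integers along a continuous curve, $J\phi_{\ell+1}$ crosses at least $J/2$ such intervals. Put $N=(J/2)^{r/2-1}$. By induction:

$(*)$ A continuous curve in the box that starts with $|\theta_1|\le0.01/\sqrt r$ and ends with $\theta_1\ge0.04/\sqrt r$ exposes $N$ distinct simple vertices of $Q_\kappa$.

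*Step 2: many caps.* Let $\rho=r^{-C_1r}$, with $C_1$ chosen below. Take a maximal set of unit vectors $s$, called *sites*, with pairwise angles at least $\rho$. Give each site a unit *axis* $e_s\perp s$, and put $p_s=(1+\rho^2/100)s$.

Define a linear map $A_s$ as follows. It sends the unit vector toward the center of the box to $s$. On the orthogonal complement it is $\rho/(15\sqrt{r/2})$ times an isometry onto $s^\perp$ that takes the $\theta_1$-axis to $e_s$. Each $A_sv_{\ell j}$ then makes an angle of at most $\rho/10$ with $s$.

Put $R=\rho/(75r)$. Every vector $s+\chi$ with $\chi\perp s$ and $|\chi|\le R$ is a positive multiple of the image under $A_s$ of a point of the box. That point has $\theta_1=0.1\,\chi\cdot e_s/R$.

Let $K$ be defined by all the inequalities

$$A_sv_{\ell j}\cdot(x-p_s)\le\kappa^\ell j^2 .$$

The angle bounds give $\mathbb B\subset K\subset(1+\rho^2)\mathbb B$ for small $\kappa$. They also show that $p_s$ satisfies the inequalities of the other sites strictly. So the vertices of Step 1 give simple vertices of $K$ near each $p_s$.

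Normalize the right-hand sides to 1. If there are $m'$ rows, append $3m'$ copies of $-\sum b_j/(3m')$. These have length at most $1/3$ and never bind. Now $\sum b_j=0$, and $m\le(C/\rho)^rrJ$, as required.

*Step 3: choice of sites and axes.* Put $T=10^6r^2$, $\delta=T^{-C_0}$ and $\tau=R/(100\sqrt r)$. We use two finite families of *reference curves* $\gamma$.

- The first consists of arcs of length $\delta_0$, chosen so that every such arc is pointwise within $\tau$ of one of them.
- For the second, take a $\delta\rho^2$-net of unit pushes. For each push in the net take the curve $g_x$, $g_y$, $\bar g_x$ or $\bar g_y$ supplied by Lemma 2.3, on its interval.

There are at most $\rho^{-Cr}$ reference curves. For $\gamma$ near the direction $s$, define $\chi\perp s$ by requiring $s+\chi$ to be a positive multiple of $\gamma$ in the first family, and of $\gamma-p_s$ in the second. Say that $s$ *catches* $\gamma$ if there is a subinterval on which $|\chi|\le R/2$, at whose start $|\chi|\le4\tau$, and at whose end $\chi\cdot e_s\ge R/(2\sqrt r)$.

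We choose the sites so that every reference curve is caught. Take a maximal $\tau\delta$-separated set of unit vectors. Give its points independent uniform ranks in $[0,1]$. Give each point $s$ an independent axis, uniform among the vectors of an orthonormal basis of $s^\perp$ and their negatives. Keep the points that have the least rank within angle $\rho$, and extend them arbitrarily to a maximal set of sites. Each point is kept with probability at least $r^{-Cr}$, where $C$ does not depend on $C_1$.

The direction of a reference curve turns through at least $\delta$. So it takes at least $\delta/(5\rho)$ values that are at angles at least $4\rho$ from one another and from its final direction. Each of these values is within $\tau\delta$ of a point $s$ of the net, for which $|\chi|\le4\tau$. In the second family this uses $|\gamma|\ge1+\delta$.

Follow the curve from there until $|\chi|$ first equals $R/2$. At that moment at least one of the possible axes has $\chi\cdot e_s\ge R/(2\sqrt r)$. So $s$ is kept and catches $\gamma$ with probability at least $r^{-Cr}/(2r)$. These events are independent, because the points $s$ are more than $2\rho$ apart.

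A given curve thus escapes with probability at most $\exp(-\delta r^{-Cr}/(10r\rho))$. For large $C_1$ this is less than the reciprocal of the number of reference curves. A suitable choice of sites and axes therefore exists.

*Step 4: conclusion.* Moving a reference arc by $\tau$ changes $\chi$ by at most $4\tau$. So $(*)$ proves (a).

Next let $\gamma$ belong to the second family, and let $g$ be a continuous curve with

$$|g-\gamma|\le\tau(|\gamma|-1). \tag{4}$$

On the subinterval where $s$ catches $\gamma$ we have $(\gamma-p_s)\cdot s\ge(|\gamma|-1)/2$. So replacing $\gamma$ by $g$ again changes $\chi$ by at most $4\tau$. For $\kappa=0$ the projection $P_Kg$ equals $p_s$ on this subinterval, and $P_Kg\to p_s$ uniformly over all such $g$ as $\kappa\to0$. Fix $\kappa$ small. By $(*)$, the curve $g-P_Kg$ exposes $N$ distinct simple vertices.

It remains to verify (4) for the solutions of (3). We first note that $|P_Kg-P_{\mathbb B}g|\le2\rho$ for every $g$. Indeed, if $|g|>1$, the points $x=P_Kg$ and $x_0=g/|g|$ satisfy

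$$|x-x_0|^2\le(g-x_0)\cdot(x-x_0)=\tfrac12(|g|-1)\big(|x|^2-1-|x-x_0|^2\big),$$

so $|x-x_0|^2\le|x|^2-1\le3\rho^2$.

Hence a solution of (3) for $K$ lies within $3\rho$ of a solution for $\mathbb B$ in which $t\pi$ has been changed by at most $6\rho$. For $t\le1/\delta$, the solution for $K$ and a unit push is therefore within $10\rho$ of the solution for $\mathbb B$ and the nearest push of the net.

In case (i) of Lemma 2.3, $g_x$ differs from its reference curve by at most $21\rho\le\tau(T-1)$. In case (ii), $y$ remains interior, and $\bar g_x$ differs from its reference curve by at most $\rho^2\le\tau\delta$. In both cases (4) holds, and $n_x$ is a positive multiple of $g-P_Kg$. This proves (b). ∎

## 4. Proof of Theorem 2

We construct a bisymmetric positive definite matrix with properties (a) and (b). A principal pivot then makes it symmetric.

### 4.1 The Construction

Take eight copies of the constraints of $K$, arranged in four *pairs*. Each pair has an $x$-copy and a $y$-copy. Distribute the copies among five *clusters* as follows.

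| Pair | Cluster of the $x$-copy | Cluster of the $y$-copy |
|---|---|---|
| 1 | 1 | 2 |
| 2 | 3 | 2 |
| 3 | 1 | 2 |
| 4 | 4 | 5 |

Add one constraint with zero normal to cluster 3, so that $k=8m+1$. Larger odd $k$ are obtained by adding equally many zero normals to clusters 4 and 5. For given large odd $k$, take the largest even $r$ for which $8e^{Cr^2\log r}+1\le k$. Then $\log k=O(r^2\log r)$, and the number $N$ of Lemma 2.4 is at least $k^{c\sqrt{\log k/\log\log k}}$.

Clusters 1–3 form *group I* and clusters 4–5 form *group II*. We call group I *slack* and group II *binding* when $t>0$, and the reverse when $t<0$.

*The five-variable problem.* Pivot $F$ on $\{4,5\}$. The variables $(w^\circ,z^\circ)$ of Section 3.1 become

$$\mu=(w_1^\circ,w_2^\circ,w_3^\circ,z_4^\circ,z_5^\circ),\qquad \sigma=(z_1^\circ,z_2^\circ,z_3^\circ,w_4^\circ,w_5^\circ),$$

related by $\mu=p^*+td^*+F^*\sigma$. The matrix $F^*$ has types $(+,-,+,+,-)$. We give these types to the constraints of the five clusters. Thus every $x$-copy has type $+$ and every $y$-copy has type $-$.

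For $p^*=0$, the solution has $\mu_i=|t|\bar\mu_i$ on the slack group and $\sigma_i=|t|\bar\sigma_i$ on the binding group, where

$$\bar\mu=(d_1^\circ,d_2^\circ,d_3^\circ,e_4^\circ,e_5^\circ),\qquad \bar\sigma=(e_1^\circ,e_2^\circ,e_3^\circ,d_4^\circ,d_5^\circ).$$

*A decomposition of $\mathbb R^k$.* Let $B$ be the $k\times8r$ matrix of the eight copies, in which a copy in cluster $i$ has rows $\bar\mu_ib_j$. Let $U$ be the $k\times5$ matrix whose columns are the indicator vectors of the clusters. Since $\sum b_j=0$, the ranges of $B$ and $U$ are orthogonal. Let $V$ be the orthogonal complement of their sum.

The space $V$ splits by clusters. Within each group, its parts of type $+$ and of type $-$ have equal dimension; the extra zero normal was added for this purpose. Identify the two parts by an isometry.

Let $m_i$ be the size of cluster $i$. For each group, consider the vectors $\zeta$ in that group's part of $V$ with $\zeta_j\ge-\bar\sigma_i/m_i$ for all $j$ in cluster $i$. They form a product $X\times Y$ of polytopes, one of each type, with 0 in their interiors. Apply Lemma 2.2 to both groups with a common $\Gamma$. Let $\Lambda$ now denote the direct sum of the two resulting operators, extended by zero on $V^\perp$. It is bisymmetric, and it is positive definite on $V$.

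*The signals.* Let $G$ be a large parameter. For each group define the two numbers

$$S_\pm=G\sum\bar\sigma_i\mu_i ,$$

the sum running over its clusters of type $\pm$. Regard $\mathbb R^5$ and $\mathbb R^2$ as subspaces of $\mathbb R^r$. Define a linear function $\Phi=\Phi_\mu\mu+\Phi_\sigma\sigma\in\mathbb R^{8r}$ by the following table, where $z^\circ=(\sigma_1,\sigma_2,\sigma_3,\mu_4,\mu_5)$.

| Pair | $\Phi$ on the $x$-copy | $\Phi$ on the $y$-copy | $S_\pm$ taken from |
|---|---|---|---|
| 1, 2 | $z^\circ$ | $z^\circ$ | — |
| 3 | $(S_+,\Gamma S_-)$ | $(\Gamma S_+,S_-)$ | group II |
| 4 | $(S_+,\Gamma S_-)$ | $(\Gamma S_+,S_-)$ | group I |

*The matrix.* Let $\mathcal W$ be the direct sum of four copies of $W$, one for each pair. Put $H=G\mathcal W^{-1}(\Phi_\sigma+\Phi_\mu F^*)$, so that $H=O(G^2)$. With $\varepsilon=G^{-12}$, and with $\Sigma$ the matrix of types, define

$$M=B\mathcal W^{-1}B^T+\varepsilon UF^*U^T+\frac{\varepsilon}{G}\Lambda-\varepsilon\big(BHU^T+\Sigma UH^TB^T\Sigma\big).$$

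Each of the four terms is bisymmetric. For a vector $z$, put $n=B^Tz$ and $\sigma=\varepsilon U^Tz$, and let $\zeta$ be the orthogonal projection of $\varepsilon z$ on $V$. Since $\varepsilon|H|^2\to0$, for large $G$ we have

$$\varepsilon\,z\cdot Mz\ge c\big(\varepsilon|n|^2+|\sigma|^2+|\zeta|^2/G\big). \tag{5}$$

Here and below, constants may depend on $k$ but not on $G$. In particular, $M$ is positive definite.

*The line.* Let $o\in\mathbb R^{8r}$ equal $W(a,b)$ on pairs 1–3 and $-W(a,b)$ on pair 4. For $\pi\in\mathbb R^{8r}$, $p^*\in\mathbb R^5$ and $v\in V$, put

$$q=-B\mathcal W^{-1}\big(\pi+to+G\Phi_\mu(p^*+td^*)\big)+U(p^*+td^*)+v/G .$$

Write this as $q=p+td$, which defines $d$. The map $(\pi,p^*,v)\mapsto p$ is a linear bijection, and it takes $(o,d^*,0)$ to $d$. If $p$ is not a multiple of $d$, we may therefore shift and rescale $t$ so that

$$p^*\perp d^*,\qquad |(\pi,p^*,v)|=1 . \tag{6}$$

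### 4.2 Passage to the Limit

Let $G\to\infty$ along a sequence, let the parameters $(\pi,p^*,v)$ converge, and fix $t$. Let $(w,z)$ solve $(M,q)$. Decompose

$$w=-B\xi+U\mu+\nu/G,\qquad \nu\in V .$$

Then $\nu=v+\Lambda\zeta$, and $\mu_i\ge0$ is the mean of $w$ over cluster $i$.

Since $z\ge0$, we have $|\varepsilon z|\le C|\sigma|$. The equation $z\cdot Mz=-z\cdot q$ and (5) give

$$\varepsilon|n|^2+|\sigma|^2\le C(\varepsilon G^2|n|+|\sigma|).$$

So $\sigma$, $\zeta$ and $\nu$ are bounded, and $n=O(G^6)$. Substituting in the definition of $M$ yields

$$\mu=p^*+td^*+F^*\sigma+O(G^{-4}),\qquad n=\pi+to+G\Phi-\mathcal W\xi+O(G^{-2}), \tag{7}$$

where $\Phi$ is evaluated at $(\mu,\sigma)$. For a copy in cluster $i$, the corresponding part of $\xi$ lies in the polytope

$$\{x:\bar\mu_ib_j\cdot x\le\mu_i+\nu_j/G\}, \tag{8}$$

and the corresponding part of $n$ is normal to the polytope there. Hence $\xi$ is bounded, and (7) improves the bound on $n$ to $O(G^2)$.

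Summing $\varepsilon z_jw_j=0$ over cluster $i$ gives

$$\sigma_i\mu_i=-\zeta_{(i)}\cdot\nu_{(i)}/G+O(\varepsilon G^2), \tag{9}$$

where the subscript $(i)$ denotes restriction to the cluster. We draw three conclusions.

*(A) The pair $(\mu,\sigma)$ converges to the solution of the five-variable problem with the limiting $p^*$.* This follows from (7), (9) and uniqueness. If $\lim\mu_i>0$, the polytope (8) converges to a positive multiple of $K$.

*(B) Suppose that $p^*\to0$ and $t\neq0$. On the binding group, $\zeta/|t|$ converges to the solution of (2) with push $-\lim v$ at time $1/|t|$. If $(\hat n_x,\hat n_y)$ is the normal vector of that solution, then*

$$(S_+,S_-)\to|t|\,\big(h_X(\hat n_x),\,h_Y(\hat n_y)\big).$$

On cluster $i$ we have $\varepsilon z_j=\sigma_i/m_i+\zeta_j+o(1)$, and $\sigma_i\to|t|\bar\sigma_i$. So every limit point of $\zeta$ on this group lies in $|t|(X\times Y)$.

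Let $\zeta'$ be interior to that set. For large $G$, replacing this group's part of $\zeta$ by $\zeta'$ keeps $\varepsilon z$ nonnegative. As $w\ge0$ and $w\cdot z=0$, it follows that $\nu\cdot(\zeta'-\zeta)\ge0$ on the group. In the limit, $-v-\Lambda\zeta$ is thus normal to $|t|(X\times Y)$ at $\zeta$. After division by $|t|$ this is (2).

By (9), $G\mu_i$ is bounded on the binding group. Summing (9) over the clusters of one type gives the limits of $S_\pm$.

*(C) Suppose that $p^*\to0$, $v\to0$ and $t\ne0$. Then $z>0$ on the binding group for large $G$. On each pair of the slack group, $(\xi,n)/|t|$ converges to the solution of (3) at time $1/|t|$, with that pair's part of $\lim\pi$ as push.*

By (B), $\zeta\to0$ on the binding group. So $z>0$ there for large $G$, and hence $\mu_i=0$ exactly.

On the slack group, $\mu_i\to|t|\bar\mu_i$ and $|\zeta_{(i)}|\le\sigma_i$. So (9) gives $\sigma_i=O(\varepsilon G^2)$. The signals to the pairs of the slack group involve only these vanishing $\mu_i$ and these small $\sigma_i$. Hence $G\Phi\to0$ on those pairs. The polytopes (8) converge to $|t|K$, and $to=|t|W(a,b)$ on each such pair. Now (7) becomes (3) in the limit.

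### 4.3 Counting the Solutions

Apply (C) with all parameters zero and $t=\pm1$. On the slack group, $\xi$ converges in each pair to the interior point $(a,b)$, so $w>0$ there. On the binding group, $z>0$. This proves Theorem 2(a) for large $G$.

For (b) we use the following observation. Suppose that, for one copy and a fixed $t$, the polytope (8) converges to a positive multiple of $K$. Suppose also that the direction of that copy's part of $n$ converges to a vector exposing a simple vertex. Then for large $G$ the $r$ constraints through that vertex have $z_j>0$, and the other constraints of the copy have $w_j>0$. Distinct simple vertices therefore give separated solutions.

Assume that (b) fails for arbitrarily large $G$. Normalize the offending lines by (6), and pass to a subsequence on which $(\pi,p^*,v)$ converges. There are three cases.

*Case 1: $\lim p^*\ne0$.* This limit is not a multiple of $d^*$. By Lemma 2.1 and (A), there are a cluster $i\le3$ and an interval on which $\lim\mu_i>0$ and the direction of $\lim z^\circ$ covers an arc of length $\delta_0$. Cluster $i$ contains a copy from pair 1 or pair 2. On that copy, (7) gives $n/G\to\lim z^\circ$. Lemma 2.4(a) now supplies $N$ values of $t$ with pairwise separated solutions.

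*Case 2: $\lim p^*=0$ and $\lim v\ne0$.* Choose a group on which $\lim v\neq 0$, and take $t$ of the sign that makes it binding. By (B) and Lemma 2.2, the limit of one of the ratios $S_+/S_-$ and $S_-/S_+$ takes all values in $[\Gamma,2\Gamma]$.

These signals go to pair 3 or pair 4, whichever belongs to the slack group. For that pair the polytopes (8) converge to $|t|K$. By (7), on one of its two copies the direction of $\lim n/G$ covers the arc from $(1,1)$ to $(2,1)$, or the arc from $(1,1)$ to $(1,2)$. Both arcs are longer than $0.3\ge\delta_0$. Lemma 2.4(a) applies again.

*Case 3: $\lim p^*=0$ and $\lim v=0$.* Then $\lim\pi\neq0$ on some pair. Take $t$ of the sign that makes its group slack. By (C) and Lemma 2.4(b), there are $N$ values of $t$ with pairwise separated solutions.

Each case involves only $N$ fixed values of $t$, so its conclusion holds for all large $G$ in the subsequence. This contradicts the choice of the lines. Theorem 2 therefore holds for every sufficiently large $G$. ∎

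## 5. Some Extensions

### 5.1 Lemke's Algorithm

Lemke's algorithm solves $(M,q)$ by following the solution of $(M,q+\lambda e)$ as $\lambda$ decreases to 0. The covering vector $e>0$ is at the user's disposal. For certain classes of matrices a good choice gives a linear number of pivots [16]. This fails for strictly convex quadratic programming in general, even if $e$ may depend on both $M$ and $q$.

*Corollary:* For every sufficiently large odd $k$ there is a problem $(M,q)$ of order $k$, with $M$ bisymmetric and positive definite, on which Lemke's algorithm with lexicographic tie-breaking makes at least $k^{c\sqrt{\log k/\log\log k}}$ pivots for every covering vector.

*Proof:* Pivot the matrix of Theorem 2 so that the solution for $-d$ has $z=0$ and $w>0$. Put $q=d<0$.

Let $e>0$ not be a multiple of $d$. For $t\le0$, the solution for $e+td$ has $z=0$. For $t>0$, it is a positive multiple of the solution for $q+e/t$. At most one of the $N$ separated solutions has $z=0$. The others occur, up to scale, on distinct edges of Lemke's path.

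If $e$ is a multiple of $d$, we may take $e=-d$. The lexicographic rule follows the path for $q+q'$, where $q'$ is arbitrarily small and is not a multiple of $d$. Apply Lemma 1.1 to the curve $t\mapsto-d+(1+t)(d+q')$. ∎

### 5.2 Changes in One Direction

In our example some constraints enter the valid set while others leave it. When all $k$ constraints enter, the least-distance problem of Section 2 always has a perturbation with the fewest possible simple points of change. Reversing $t$ covers the case in which all leave. The key inequality below is of the same kind as one used by Gao, Gärtner and Lamperski [7, Lemma 13].

*Theorem 3:* Let $M$ be symmetric and positive definite, and suppose that $d<0$ and $z^*=-M^{-1}d>0$. There are arbitrarily small $p>0$ for which $(M,p+td)$ has exactly $k$ points of change, each with one degenerate index.

*Proof:* By homogeneity the size of $p$ does not matter. We use induction on $k$, the case $k=1$ being clear.

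Put $Q=M^{-1}$. Choose $j$ to minimize $z_j^*/\sqrt{Q_{jj}}$, and put $\lambda=z_j^*/Q_{jj}$. For $i\ne j$,

$$\lambda|Q_{ij}|<z_j^*\sqrt{Q_{ii}/Q_{jj}}\le z_i^* .$$

So the vector with components $z_i^*-\lambda Q_{ij}$ vanishes at $j$ and is positive elsewhere. It solves the equations $(Mz+d)_i=0$, $i\ne j$. Hence the problem with $j$ deleted satisfies the hypotheses and has a suitable vector $p'$.

Take $p_j=1$, and take $p=\epsilon p'$ on the other indices. For small $\epsilon$, the first $k-1$ changes occur at $t=O(\epsilon)$, while $w_j=1+O(\epsilon)$. Afterwards $w_j=1-\lambda t+O(\epsilon)$, and the other multipliers increase. When $w_j$ reaches 0, the index $j$ enters. From then on $z$ increases at the rate $z^*>0$. ∎

### 5.3 What Remains Open

We have not shown that the number of points of change must be exponential. The loss occurs in Lemma 2.4, where $e^{O(r^2\log r)}$ caps are used to intercept all paths in dimension $r$. A polytope with polynomially many facets in $r$, and with the same two properties for exponential $N$, would give a bound $\exp(k^c)$ by the argument of Section 4.

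Our compactness arguments also give no useful bound on the conditioning of $M$ or on the admissible size $\eta$. Theorem 1 makes no assertion about well-conditioned problems, or about perturbations that are small only in a weaker norm than $C^2$.
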